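# Accuracy of Direct Density Ratio Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler Importance Estimation Procedure (KLIEP) estimates a difference of natural parameters from the average sufficient statistic of one sample and the individual sufficient statistics of another. Its high-dimensional theory assumes a bounded or sub-Gaussian density ratio, which excludes typical pairs of Gaussian graphical models, and the estimator need not exist. We prove error bounds that allow arbitrary tails of the ratio. They are governed by one number, the solution of a fixed point equation in the law of the ratio. Around every well-conditioned pair of Gaussian graphical models with a sparse difference, this number gives, up to logarithmic factors, the best accuracy available to any method that uses the same statistics and does not know the base measure. A capped version of KLIEP attains it. The uncapped estimator with an elastic net penalty and a universal ridge parameter is consistent whenever any such method is, which confirms a conjecture of Banzato, Drton, Saraf-Poor and Shi. We also compute its exact bias in the critical window between nonexistence and consistency.

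## 1 Introduction

Consider two independent i.i.d. samples, $X_1,\dots,X_{n_x}$ from $P$ and $Y_1,\dots,Y_{n_y}$ from $Q$. If both distributions lie in an exponential family with a $k$-dimensional sufficient statistic $t$, then the ratio $r=dP/dQ$ is proportional to $\exp(\Delta^{*\top}t)$, where $\Delta^*$ is the difference of the natural parameters. We wish to estimate $\Delta^*$ when $k$ is large and at most $d$ of its entries are nonzero.

The leading example is differential network analysis, where these entries are the edges that change between two graphical models. Zhao et al. (2014) estimate them through an identity that is special to Gaussian models. The KLIEP method of Liu et al. (2014) uses only the form of the ratio. It sees the data through
$$
\bar t^x=\frac1{n_x}\sum_{i=1}^{n_x}t(X_i)\qquad\text{and}\qquad \mathcal T^y=\big(t(Y_1),\dots,t(Y_{n_y})\big).
$$
The same convex program underlies Monte Carlo maximum likelihood (Geyer and Thompson, 1992) and entropy balancing (Hainmueller, 2012).

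Known guarantees for sparse KLIEP restrict the ratio severely. Liu et al. (2017) require either a bounded ratio, or a sub-Gaussian ratio together with $n_y\gtrsim n_x^2$. Fazayeli and Banerjee (2016) and Kim et al. (2021) make assumptions of the same kind, and Gangrade et al. (2020) point out that the constants in such results can hide a strong dependence on the models. For two Gaussian models whose precision matrices differ only off the diagonal, $r$ has a polynomial tail and none of this theory applies. Nagumo and Fujisawa (2025) allow unbounded ratios by reweighting both samples so that the weighted ratio is bounded. Bach (2026) derives exact asymptotics for the ridge penalty in a Gaussian location model with fixed signal strength.

Banzato et al. (2025) found a more basic difficulty. The $\ell_1$-penalized KLIEP loss is unbounded below if its tuning parameter is less than $\lambda^\#$, the $\ell_\infty$ distance from $\bar t^x$ to the convex hull of $\mathcal T^y$, and this happens in standard Gaussian simulations. They proposed adding a ridge term. They conjectured that a small ridge parameter, depending only on the sample sizes and the dimension, gives good estimates.

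In this paper, we determine when that is so and what accuracy is possible. Put
$$
s_x=\frac{d\log k}{n_x},\qquad s_y=\frac{d\log k}{n_y},
$$
and let $\rho\in(0,1]$ be the solution of
$$
\rho=\mathrm E_P\min\Big\{1,\frac{s_y\,r}{\rho}\Big\}.\tag{1.1}
$$
With no tail condition on $r$, we show that elastic net KLIEP with ridge parameter $1/n_y$ is consistent once $s_x\to0$ and $\rho\to0$. Capping its importance weights gives an error of order $\sqrt{s_x}+\rho\log(e/\rho)$. Around each well-conditioned pair of Gaussian graphical models, we prove a lower bound that matches this up to logarithmic factors, for all estimators based on $(\bar t^x,\mathcal T^y)$. In this sense the conjecture holds in the widest possible range.

The condition $\rho\to0$ parallels the criterion of Chatterjee and Diaconis (2018) for importance sampling with a known ratio. The rates for polynomial tails parallel those for estimating a mean without a variance (Devroye et al., 2016; Cherapanamjeri et al., 2022). Bounding weights is a classical device (Deville and Särndal, 1992; Ionides, 2008). Our analysis of the capped loss borrows from Huber regression (Sun et al., 2020) and from the small-ball method (Mendelson, 2015).

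Section 2 introduces the estimators. Section 3 gives upper and lower bounds for general exponential families. Section 4 treats Gaussian graphical models, including the transition from nonexistence to consistency, and Section 5 discusses the scope of the results.

## 2 Density ratios and the capped KLIEP loss

Write $n=n_y$, $\mu=\mathrm E_Pt$, $u=t-\mu$ and $\tilde u=(1,u^\top)^\top$. A subscript $j$ denotes evaluation at $Y_j$, and $\|\cdot\|$ is the Euclidean norm. We take $k\ge2$ and $d\geq 1$. With $D=D_{\rm KL}(P\,\|\,Q)\ge0$, the ratio is
$$
r=\exp(D+\Delta^{*\top}u).\tag{2.1}
$$
Our standing assumption concerns $P$ alone.

**Assumption A.** There is $B\ge1$ such that every unit vector $v$ satisfies $\mathrm E_P\exp(|v^\top u|/B)\le2$ and $\mathrm E_P(v^\top u)^2\ge B^{-2}$.

The letters $c$ and $C$ denote positive constants that depend only on $B$ and may change between occurrences. For unit vectors $h\in\mathbb R^{k+1}$ and $v\in\mathbb R^k$, the Paley–Zygmund inequality and $\mathrm E_Pu=0$ give
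$$
\mathrm E_P\min\{1,(h^\top\tilde u)^2\}\ge c,\qquad P(v^\top u\ge c)\ge c.\tag{2.2}
$$
If $0\le a\le1$ and $\mathrm E_Pa\le\varepsilon\le1$, then splitting the expectation at $|h^\top\tilde u|=C\log(e/\varepsilon)$ gives
$$
\mathrm E_P\big[a\,|h^\top\tilde u|^l\big]\le C\varepsilon\log^l(e/\varepsilon),\qquad 1\le l\le4.\tag{2.3}
$$

The right side of (1.1) is continuous and nonincreasing in $\rho$, is at most one, and tends to one as $\rho\downarrow0$. Hence $\rho$ is well defined.

**Proposition 1.** *The solution of (1.1) satisfies*

(i) $\rho^2\le\mathrm E_P\min\{1,s_yr\}\le\rho$, *so that $\rho\to0$ if and only if $s_yr\to0$ in $P$-probability;*

(ii) $\rho\ge\frac12\min\{1,\sqrt{s_y}\}$;

(iii) $\rho\le M^{1/\alpha}s_y^{1-1/\alpha}$ *if $\mathrm E_Qr^\alpha\le M$ with $1<\alpha\le2$.*

*Proof.* For (i), use $\min\{1,y\}\le\min\{1,y/\rho\}\le\min\{1,y\}/\rho$. For (ii), note that $P(r<1/2)=\mathrm E_Q[r;\,r<1/2]\le1/2$, so $\rho\ge\frac12\min\{1,s_y/(2\rho)\}$. For (iii), use $\min\{1,y\}\le y^{\alpha-1}$ and $\mathrm E_Pr^{\alpha-1}=\mathrm E_Qr^\alpha$. ∎

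For a cap $\kappa\in(1,\infty]$, let $\exp_\kappa(y)=e^y$ if $y\le\log\kappa$ and $\exp_\kappa(y)=\kappa(1+y-\log\kappa)$ otherwise. This function is convex, with derivative $e^y\wedge\kappa$.

**Definition 1.** The *capped KLIEP loss* is
$$
\ell_\kappa(\Delta)=\min_{\Delta_0\in\mathbb R}\Big\{-1-\Delta_0-\Delta^\top\bar t^x+\frac1n\sum_{j=1}^n\exp_\kappa(\Delta_0+\Delta^\top t_j)\Big\}.
$$
The estimator $\hat\Delta$ is any minimizer of
$$
\ell_\kappa(\Delta)+\lambda_1\|\Delta\|_1+\lambda_2\|\Delta\|^2,\qquad 0\le\lambda_2\le1/n_y.\tag{2.4}
$$

The minimum over $\Delta_0$ is attained because $\kappa>1$. For $\kappa=\infty$ we recover the usual KLIEP loss $-\Delta^\top\bar t^x+\log(\frac1n\sum_je^{\Delta^\top t_j})$, and (2.4) is the proposal of Banzato et al. (2025). Since $\ell_\kappa$ is finite and convex, a unique minimizer exists for every data set when $\lambda_2>0$. All upper bounds below hold for the whole range of $\lambda_2$ in (2.4).

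## 3 Accuracy of KLIEP estimators

### 3.1 Regularized KLIEP estimators

The usual analysis requires $\lambda_1$ to dominate the gradient of the loss at $\Delta^*$, which a few large values of $r_j$ can inflate. This is unnecessary. The exponential function is nonnegative, so an observation can lower the loss by no more than its own weight, however far $\Delta$ moves. It suffices to dominate the fluctuation of a truncated gradient. For the uncapped estimator, the truncation level $\tau$ below appears only in the analysis.

**Theorem 1.** *There is $C_0$, depending only on $B$, with the following property. Let $\tau>1$ and $\kappa\in\{\tau,\infty\}$. Suppose that, for some $q\in(1,\infty]$,*
$$
\lambda_1\ge\frac{C_0}{1-1/q}\left\{\sqrt{\frac{\|r\wedge\tau\|_{L^q(P)}\log k}{n}}+\frac{\tau\log k}n\right\}.\tag{3.1}
$$
*Let $\varepsilon=P(r>\tau/e)$, and let $\beta$ be the Euclidean distance from $\bar t^x-\mu$ to the cube $[-\lambda_1/4,\lambda_1/4]^k$. Put $H=\frac1n\sum_j(r_j-\tau)_+$ if $\kappa=\infty$ and $H=0$ if $\kappa=\tau$. Define*
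$$
R=C_0\big\{\sqrt d\,\lambda_1+\varepsilon\log(e/\varepsilon)+\beta+\sqrt H\big\}.
$$
*With probability at least $1-k^{-2}$ over the second sample, the following holds for every vector $\bar t^x$. If $R\le1$, then (2.4) has a minimizer, and every minimizer satisfies $\|\hat\Delta-\Delta^*\|\le R$.*

*Proof.* The constants $c,C$ in this proof do not depend on $C_0$, which we take large. We may assume $\lambda_1\le1$ and $\varepsilon\le1/C_0$, since otherwise $R>1$. Put $w_j=r_j\mathbf 1\{r_j\le\tau/e\}$ and
$$
g=\frac1n\sum_j(r_j\wedge\tau)\tilde u_j,\qquad S(h)=\frac1n\sum_jw_j\min\{1,(h^\top\tilde u_j)^2\}.
$$

**Lemma 1.** *With probability at least $1-k^{-2}$, we have $\|g-\mathrm Eg\|_\infty\le\lambda_1/4$, and $S(h)\ge c$ for all unit vectors $h$ with $\|h\|_1\le1/\lambda_1$.*

*Proof of Lemma 1.* Let $q'=1/(1-1/q)$, let $U$ be any coordinate of $\tilde u$, and let $l\ge2$ be an integer. Changing measure and applying Hölder's inequality,
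$$
\mathrm E_Q|(r\wedge\tau)U|^l\le\tau^{l-2}\,\mathrm E_P\big[(r\wedge\tau)|U|^l\big]\le l!\,(Cq')^l\,\tau^{l-2}\|r\wedge\tau\|_{L^q(P)}.
$$
Bernstein's inequality, a union bound and (3.1) give the first claim with failure probability at most $k^{-2}/2$.

Since $w_j\le r_j\wedge\tau$, the same moment bound gives $\mathrm E\|\frac1n\sum_j\epsilon_jw_j\tilde u_j\|_\infty\le C\lambda_1/C_0$ for independent random signs $\epsilon_j$. The maps $y\mapsto w_j\min\{1,(y/w_j)^2\}$ are 2-Lipschitz and vanish at zero. By symmetrization and contraction,
$$
\mathrm E\sup_{\|h\|_1\le1/\lambda_1}|S(h)-\mathrm ES(h)|\le C/C_0.
$$
The summands of $S(h)$ are at most $\tau$ and have second moment at most $\mathrm E_P(r\wedge\tau)$. By (3.1) and Talagrand's inequality (Boucheron et al., 2013, Chapter 12), the supremum is therefore at most $C/C_0$ with failure probability at most $k^{-2}/2$. Finally, (2.2) gives $\mathrm ES(h)\ge c-\varepsilon$ for unit vectors $h$. ∎

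We work on the event of Lemma 1. For $h=(h_0,v)$, parametrize $(\Delta_0,\Delta)$ by $\Delta_0+\Delta^\top t=\log r+h^\top\tilde u$, so that $v=\Delta-\Delta^*$. Let $G(h)$ be the objective (2.4) before minimization over $\Delta_0$. It is convex, so it suffices to show that $G(h)>G(0)$ whenever $\|h\|=R$.

We use two elementary inequalities:
$$
0\le e^y-\exp_\tau(y)\le(e^y-\tau)_+,\tag{3.2}
$$
$$
\exp_\tau(\log r_j+y)-\exp_\tau(\log r_j)\ge(r_j\wedge\tau)y+\tfrac13w_j\min\{1,y^2\}.\tag{3.3}
$$
If $w_j=0$, then (3.3) is convexity. Otherwise it follows for $|y|\le1$ from $e^y-1-y\ge y^2/3$. It extends to $|y|>1$ because the gap between a convex function and its tangent grows away from the point of tangency.

By (3.2), replacing $\exp_\kappa$ with $\exp_\tau$ increases $G(h)-G(0)$ by at most $H$. With $\xi=(1,\bar t^x-\mu)$, we obtain
$$
G(h)-G(0)\ge h^\top(g-\xi)+\tfrac13S(h)-H+\lambda_1\big(\|v\|_1-2\sqrt d\|v\|\big)-2\lambda_2\|\Delta^*\|\|v\|.\tag{3.4}
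$$
Now $\mathrm Eg=(1,0)-\mathrm E_P[(1-\tau/r)_+\tilde u]$, and by (2.3) the last vector has norm at most $C\varepsilon\log(e/\varepsilon)$. Hence
$$
h^\top(g-\xi)\ge-\tfrac12\lambda_1\|h\|_1-\{C\varepsilon\log(e/\varepsilon)+\beta\}\|h\|.
$$

Next we bound the ridge term. By (2.1) and (2.2), $P(\log r\ge c\|\Delta^*\|)\ge c>\varepsilon$. This forces $c\|\Delta^*\|\le\log\tau$. Thus $\lambda_2\|\Delta^*\|\le C\tau/n\le C\lambda_1$.

Let $h=R\bar h$ with $\|\bar h\|=1$. As $R\le1$, we have $S(h)\ge R^2S(\bar h)$. Using $\|v\|_1\ge\|h\|_1-R$ and the definition of $R$ in (3.4) yields
$$
G(h)-G(0)\ge\frac{R^2}3S(\bar h)+\frac R2\lambda_1\|\bar h\|_1-\frac{C}{C_0}R^2.
$$
If $\|\bar h\|_1\le1/\lambda_1$, the first term is at least $cR^2$. Otherwise the second term is at least $R^2/2$. In both cases the right side is positive for large $C_0$. ∎

We now turn Theorem 1 into rates.

**Theorem 2.** *There are $c_1,C_1>0$, depending only on $B$, such that the following holds. Suppose $s_x\le c_1$ and $\rho\le\delta\le c_1$, and set*
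$$
\lambda_1=\frac{C_1}{\sqrt d}\big\{\sqrt{s_x}+\delta\log(e/\delta)\big\}.
$$

(i) *With the cap $\kappa=\delta/s_y$, with probability at least $1-2k^{-2}$,*
$$
\|\hat\Delta-\Delta^*\|\le C\big\{\sqrt{s_x}+\delta\log(e/\delta)\big\}.
$$

(ii) *Without a cap, for any $\pi\in[\delta/c_1,1]$, with probability at least $1-2k^{-2}-\pi$,*
$$
\|\hat\Delta-\Delta^*\|\le C\big\{\sqrt{s_x}+\sqrt{\delta/\pi}\big\}.
$$

(iii) *Suppose instead that $\mathrm E_Qr^\alpha\le M$ for some $\alpha>2$, and let the constants depend also on $\alpha$ and $M$. If $s_x+s_y\le c_1$ and $\lambda_1=C_1\sqrt{(s_x+s_y)/d}$, then the uncapped estimator satisfies $\|\hat\Delta-\Delta^*\|\le C\sqrt{s_x+s_y}$ with probability at least $1-2k^{-2}-Mn^{1-\alpha/2}(\log k)^{\alpha/2}$.*

*Each conclusion includes the existence of $\hat\Delta$.*

*Proof.* By Bernstein's inequality, $\|\bar t^x-\mu\|_\infty\le C\sqrt{\log k/n_x}$ with probability at least $1-k^{-2}$. On this event $\beta=0$, if $C_1$ is large.

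For (i) and (ii), take $\tau=\delta/s_y$. Proposition 1(ii) gives $\tau\ge1/(4\delta)>1$, and (1.1) gives $\mathrm E_P\min\{1,r/\tau\}\le\rho\le\delta$. Thus $\varepsilon\le e\delta$ and $\mathrm EH\le P(r>\tau)\le\delta$. Choose $q$ with $1/(1-1/q)=\log(e/\delta)$. Then
$$
\|r\wedge\tau\|_{L^q(P)}\le\tau\delta^{1/q}\le e\tau\delta,
$$
so the right side of (3.1) is at most $C\delta\log(e/\delta)/\sqrt d$. Apply Theorem 1, using Markov's inequality for $H$ in case (ii). A small $c_1$ ensures $R\le1$.

For (iii), take $q=\alpha-1$ and $\tau=\sqrt{n/\log k}$. Then $\|r\|_{L^q(P)}\le M^{1/q}$, so (3.1) holds. Also $\varepsilon\le M(e/\tau)^{\alpha-1}$, so $\varepsilon\log(e/\varepsilon)\le C/\tau$. Finally, $H=0$ except with probability $nM\tau^{-\alpha}$. ∎

The value of $\rho$ need not be known. Following Lepski (1991), compute the estimators in (i) for all $\delta_i=c_12^{-i}\ge\sqrt{s_y}/2$, $i=0,1,\dots$. Surround each by a ball whose radius is its error bound. Intersect the balls in order for as long as the intersection is nonempty, and return a point of the last nonempty intersection.

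Suppose $s_x,\rho\le c_1$. With probability at least $1-2k^{-2}\log_2(2/\rho)$, all balls with $\delta_i\ge\rho$ contain $\Delta^*$. By Proposition 1(ii), one of them has $\delta_i<2\rho$. The returned point lies in that ball, so its error is at most
$$
C\big\{\sqrt{s_x}+\rho\log(e/\rho)\big\}.\tag{3.5}
$$

The next example shows that no tuning of the elastic net can replace the cap.

**Example 1.** Fix $1<\alpha<2$ and $0<\epsilon<1-1/\alpha$. Let $k=d=\lfloor n^\epsilon\rfloor$ and $\bar t^x=\mu$. Under $P$, let $t$ have independent coordinates, the first standard exponential and the others standard normal. Let the first entry of $\Delta^*$ be $1/(\alpha-1)$ and the others $1/\sqrt{d-1}$. The law of $r$ does not depend on $d$, and $Q(r>y)\asymp y^{-\alpha}$. By Theorem 2(i), the capped estimator has error at most of order $(d/n)^{1-1/\alpha}$, up to logarithmic factors.

For the uncapped estimator, put $p_j=r_j/\sum_ir_i$. The norm $\|p\|$ is of exact order $n^{1/\alpha-1}$ in probability, so $d\|p\|\to0$. Let $\Pi$ project onto the orthogonal complement of the first basis vector and the all-ones vector. The vectors $\Pi u_j$ are standard normal in dimension $d-2$ and independent of $p$. Hence
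$$
\|\Pi\nabla\ell_\infty(\Delta^*)\|=\Big\|\sum_jp_j\Pi u_j\Big\|=(1+o_P(1))\sqrt d\,\|p\|.
$$
Moreover, $\sum_jp_ju_ju_j^\top$ has operator norm $O_P(1)$. Indeed, by Chevet's inequality the matrix with columns $\sqrt{p_j}\,\Pi u_j$ has conditional expected norm at most $1+\sqrt{d\max_jp_j}$. The two remaining directions contribute $O_P(1)$ by Markov's inequality.

Suppose that $v=\hat\Delta-\Delta^*$ satisfies $\|v\|\le\sqrt d\|p\|$. With probability tending to one, $\max_j\|u_j\|\le2\sqrt d$. Then $\max_j|v^\top u_j|=o_P(1)$, and all entries of $\hat\Delta$ are positive. Between $\Delta^*$ and $\hat\Delta$, the Hessian is at most $2\sum_jp_ju_ju_j^\top$. The stationarity equation reads
$$
\nabla\ell_\infty(\hat\Delta)+\lambda_1\mathbf 1+2\lambda_2\hat\Delta=0.
$$
Applying $\Pi$ gives $\sqrt d\|p\|\le O_P(1)(1+\lambda_2)\|v\|$. The first coordinate of the equation gives $\lambda_2=O_P(1)$. So, uniformly over all $\lambda_1,\lambda_2\ge0$, the error is at least of order $\sqrt d\,n^{1/\alpha-1}$. Up to logarithms, this exceeds the capped rate by the factor $d^{1/\alpha-1/2}$.

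### 3.2 Limits for all direct estimators

KLIEP makes no use of the base measure of the exponential family. Its natural competitors are methods that remain valid when this measure is changed by a bounded factor. Fix a sufficiently small $\eta_0\le1/(4B)$, depending only on $B$.

**Definition 2.** A pair $(\tilde P,\tilde Q)$ is a *neighbor* of $(P,Q)$ if $\frac12\le d\tilde Q/dQ\le2$ and $d\tilde P/d\tilde Q\propto\exp(\tilde\Delta^\top t)$, where $\tilde\Delta-\Delta^*$ has at most $d$ nonzero entries and norm at most $\eta_0$.

From now on, let $a=\min\{1,s_yr/\rho\}$. By (1.1),
$$
\mathrm E_Pa=\rho,\qquad \mathrm E_Qa^2\le\frac{s_y}\rho\,\mathrm E_Q[ra]=s_y.\tag{3.6}
$$
Thus $a$ marks a region of $P$-mass $\rho$ about which the second sample carries at most $d\log k$ observations' worth of information.

**Lemma 2.** *Every neighbor satisfies Assumption A with a constant depending only on $B$. Its fixed point $\tilde\rho$, computed with sparsity $2d$, is at most $32\rho^{1-2B\|\tilde\Delta-\Delta^*\|}$. In particular, $\tilde\rho\le32\sqrt\rho$ always, and $\tilde\rho\le C\rho$ if $\|\tilde\Delta-\Delta^*\|\le\rho$.*

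*Proof.* Let $v=\tilde\Delta-\Delta^*$. Since $1\le\mathrm E_Pe^{v^\top u}\le2$, the neighbor and its ratio $\tilde r$ satisfy
$$
\tfrac18e^{v^\top u}\le d\tilde P/dP\le4e^{v^\top u},\qquad\tilde r\le2re^{v^\top u}.
$$
The exponential moment bound follows by the Cauchy–Schwarz inequality. The variance bound follows from the first inequality in (2.2) and $P(|v^\top u|>1)\le C\eta_0$. If $\tilde\rho>\rho$, Hölder's inequality gives
$$
\tilde\rho\le\mathrm E_{\tilde P}\min\{1,2s_y\tilde r/\rho\}\le16\,\mathrm E_P\big[ae^{2|v^\top u|}\big]\le32\rho^{1-2B\|v\|}.\qquad∎
$$

The lower bound involves the spread of $t$ on the region marked by $a$,
$$
\sigma=\min\Big\{1,\ \inf_{\|w\|=1}\rho^{-1}\mathrm E_P\big[a|w^\top u|\big]\Big\}.
$$

**Theorem 3.** *Let $k\ge\max\{d^2,C\}$, and let $\hat\Delta$ be any estimator that is given the exact mean of $t$ under the first distribution and the entire second sample. There is a neighbor with $\mathrm E_{\tilde P}t=\mu$ and $\|\tilde\Delta-\Delta^*\|\le\rho$ under which $\|\hat\Delta-\tilde\Delta\|\ge c\sigma\rho$ with probability at least $1/2$.*

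*Proof.* By the Varshamov–Gilbert bound, there is a set $\mathcal V$ of $d$-sparse unit vectors at mutual distance at least $1/2$, with $\log|\mathcal V|\ge c\,d\log k$. Let $b\le1/3$ and $c_2$ be small constants, and put $\eta=c_2b\sigma\rho\le\min\{\eta_0,\rho\}$.

Fix $v\in\mathcal V$. As $\varphi$ ranges over measurable functions of $t$ with $|\varphi|\le b$, the vectors $\mathrm E_P[e^{\eta v^\top u}a\varphi u]$ form a compact convex set. Its support function at a unit vector $w$ is
$$
b\,\mathrm E_P\big[e^{\eta v^\top u}a|w^\top u|\big]\ge b(\sigma\rho-C\eta)\ge b\sigma\rho/2.
$$
The set therefore contains the ball of radius $b\sigma\rho/2$ about the origin. On the other hand, $\|\mathrm E_P[e^{\eta v^\top u}u]\|\le C\eta\le b\sigma\rho/2$. So we can choose $\varphi_v$ with $|\varphi_v|\le b$ and
$$
\mathrm E_P\big[e^{\eta v^\top u}(1+a\varphi_v)u\big]=0.
$$
Define
$$
dQ_v\propto(1+a\varphi_v)\,dQ,\qquad dP_v\propto e^{\eta v^\top u}(1+a\varphi_v)\,dP.\tag{3.7}
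$$
This pair is a neighbor with parameter $\Delta^*+\eta v$, and $\mathrm E_{P_v}t=\mu$ for every $v$. By (3.6),
$$
nD_{\rm KL}(Q_v\,\|\,Q)\le n\chi^2(Q_v\,\|\,Q)\le3b^2d\log k.
$$
For small $b$, Fano's inequality shows that any rule for identifying $v$ errs with probability at least $1/2$ for some $v\in\mathcal V$. The parameters are $\eta/2$ apart, so the estimation error is at least $\eta/4$ with that probability. ∎

By Lemma 2, these alternatives have fixed points at most $C\rho$. The bound does not come from passing to a harder problem.

## 4 Differential network analysis

### 4.1 Optimal rates for Gaussian graphical models

Let $P$ and $Q$ be centered normal distributions on $\mathbb R^m$ whose precision matrices $\Theta_P,\Theta_Q$ have eigenvalues in $[1/B_0,B_0]$. Constants now depend only on $B_0$. The statistic $t$ has coordinates $-x_i^2/2$ and $-x_ix_j$ for $i<j$. Thus $k=m(m+1)/2$, and $\Delta^*$ lists the entries of $\Theta_P-\Theta_Q$ on and above the diagonal.

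Under $P$, the vector $z=\Theta_P^{1/2}x$ is standard normal. Write $F_W=z^\top Wz-\operatorname{tr}W$. The functions $v^\top u$ are exactly the functions $F_W$ with $W$ symmetric, and $\|W\|_F\asymp\|v\|$. Hence Assumption A holds.

Let $\gamma_1,\dots,\gamma_m$ be the eigenvalues of $\Theta_P^{-1}\Theta_Q$. Then $\log r=D+F_A$, where $A$ has eigenvalues $(\gamma_i-1)/2$, and
$$
D=\frac12\sum_i(\gamma_i-1-\log\gamma_i),\qquad V:=\operatorname{Var}_P(\log r)=\frac12\sum_i(\gamma_i-1)^2.
$$
In particular, $\|A\|_{\rm op}\le C$ and $D\asymp V\asymp\|\Delta^*\|^2$.

In this setting the lower bound holds for every $n_x$, and it matches (3.5) up to a power of $\log(e/\rho)$.

**Theorem 4.** *Let $d^2\le k$ and $m\ge C$.*

(i) *For all $n_x,n_y$ and every estimator that is a function of $(\bar t^x,\mathcal T^y)$, there is a neighbor under which, with probability at least $1/2$,*
$$
\|\hat\Delta-\tilde\Delta\|\ge c\Big\{\min\{1,\sqrt{s_x}\}+\frac{\rho}{\log^{14}(e/\rho)}\Big\}.
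$$

(ii) *Along any sequence of such problems with $m\to\infty$, the following are equivalent:*

- (a) *$s_x\to0$, and $s_yr\to0$ in $P$-probability;*
- (b) *uncapped elastic net KLIEP, with $\lambda_2=1/n_y$ and a suitable deterministic $\lambda_1$, is consistent in Euclidean norm uniformly over all neighbors;*
- (c) *some function of $(\bar t^x,\mathcal T^y)$ is consistent in Euclidean norm uniformly over all neighbors.*

Before the proof, we evaluate the rate for changes of bounded size.

**Example 2.** Let $\|\Delta^*\|$ be bounded, let $\gamma=\max_i\gamma_i$ be fixed, and let $s_y\to0$. The moment $\mathrm E_Pr^b$ is bounded for each $b>0$ with $b(\gamma-1)<1$. If $\gamma>1$, then $\log r$ is the sum of $\frac12(\gamma-1)\chi_1^2$ and an independent tight variable. Hence $P(r\ge y)\ge y^{-1/(\gamma-1)-o(1)}$ as $y\to\infty$. Proposition 1 and the inequality $\rho\ge P(r\ge\rho/s_y)$ now give
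$$
\rho=\Big(\frac{d\log k}{n_y}\Big)^{1/\max\{2,\gamma\}+o(1)}.
$$
For $\gamma<2$, Theorem 2(iii) applies, and ordinary KLIEP attains the parametric rate with balanced samples. For $\gamma>2$, no function of $(\bar t^x,\mathcal T^y)$ attains that rate with balanced samples uniformly over the neighbors.

*Proof of Theorem 4.* We need two lemmas. The first bounds $\sigma$. The second shows that $\bar t^x$ carries almost no information about the alternatives (3.7), whatever $n_x$ is.

**Lemma 3.** *With $L=\log(e/\rho)$, we have $\sigma\ge cL^{-14}$.*

*Proof of Lemma 3.* Let $\mathrm E_a$ and $\|\cdot\|_{a,l}$ denote expectation and the $L^l$ norm under the probability measure $a\,dP/\rho$. By (2.3), $\|F_M\|_{a,4}\le CL\|M\|_F$ for every matrix $M$. With $\chi=\mathbf 1\{a<1\}$, we have $\nabla\log a=2\chi Az$ almost everywhere. For a polynomial $f$ and an affine vector field $\zeta$, integration by parts gives
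$$
\mathrm E_a[\zeta^\top\nabla f]=\mathrm E_a\big[f\,(\zeta^\top z-\operatorname{div}\zeta-2\chi\,\zeta^\top Az)\big].
$$
Taking $\zeta=w$, a unit vector, and $f=w^\top z$ yields $1\le C\sqrt L\,\|w^\top z\|_{a,2}$. Hence $\mathrm E_a[zz^\top]\succeq(c/L)I$. Taking $\zeta=Mz$ and $f=F_W$, with $M$ and $W$ symmetric, yields
$$
\mathrm E_a[z^\top MWz]\le C\|F_W\|_{a,2}\big(L\|M\|_F+|\operatorname{tr}MA|\big).\tag{4.1}
$$

We claim that $\|F_W\|_{a,2}\ge cL^{-4}$ whenever $\|W\|_F=1$. Let $K$ be a large constant. If $\|A\|_F\le KL^3$, the claim follows from (4.1) with $M=W$.

Otherwise put $\bar A=A/\|A\|_F$ and write $W=M+b\bar A$ with $\operatorname{tr}MA=0$. Since $a$ is a nondecreasing function of $F_{\bar A}$, weighting by $a$ does not decrease the probability of $\{F_{\bar A}\ge c\}$. So $\|F_{\bar A}\|_{a,2}\ge c$ by (2.2). If $\|M\|_F\le c'/L$ for a small constant $c'$, the triangle inequality gives $\|F_W\|_{a,2}\ge c$. If $\|M\|_F>c'/L$, then $\|\bar A\|_{\rm op}\le C/(KL^3)$ gives, for large $K$,
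$$
\mathrm E_a[z^\top MWz]=\mathrm E_a\|Mz\|^2+b\,\mathrm E_aF_{M\bar A}\ge\frac{c\|M\|_F^2}L-\frac{C\|M\|_F}{KL^2}\ge\frac{c\|M\|_F}{L^2}.
$$
Then (4.1) gives $\|F_W\|_{a,2}\ge cL^{-3}$, and the claim is proved.

By Hölder's inequality, $\|F_W\|_{a,1}\ge\|F_W\|_{a,2}^3/\|F_W\|_{a,4}^2\ge cL^{-14}$. ∎

**Lemma 4.** *Let $1+f$ be an even probability density with respect to $N(0,I_m)$, with covariance matrix $I_m$ and $\|f\|_{L^2}\le1/(288e)$. Let $z_1,\dots,z_N$ be i.i.d. from this density. For all $N$ and $m$, the Kullback–Leibler divergence of the law of $\sum_iz_iz_i^\top$ from the corresponding Wishart law is at most $\log4$.*

*Proof of Lemma 4.* Arrange the $z_i$ as the rows of an $N\times m$ matrix. Under the Gaussian law, conditional expectation given $\sum_iz_iz_i^\top$ is the operator $\mathcal P$ that averages over left multiplication by a Haar orthogonal $N\times N$ matrix $O$. Put $f_j=f(z_1)\cdots f(z_j)$. The likelihood ratio of the two laws is
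$$
\mathcal P\prod_{i=1}^N(1+f(z_i))=1+\sum_{j=1}^N\binom Nj\mathcal Pf_j.
$$
By hypothesis, the Hermite expansion of $f$ contains only degrees at least $4$. So that of $f_j$ contains only degrees at least $4j$.

Let $\theta$ be the operator norm of the upper left $j\times j$ block of $O$. Given $O$, the first $j$ rows before and after multiplication are standard Gaussian arrays whose canonical correlations are at most $\theta$. Expanding in Hermite polynomials of the canonical coordinates (Mehler's formula) gives
$$
\|\mathcal Pf_j\|_{L^2}^2=\langle f_j,\mathcal Pf_j\rangle\le\|f\|_{L^2}^{2j}\,\mathrm E\theta^{4j}.
$$
For fixed unit vectors $w,w'$, we have $\mathrm E(w^\top Ow')^{4j}\le(4j/N)^{2j}$. A $1/4$-net of the unit sphere in $\mathbb R^j$ with at most $9^j$ points therefore gives
$$
\mathrm E\theta^{4j}\le2^{4j}\,9^{2j}\,(4j/N)^{2j}=(144j/N)^{2j}.
$$
Since $\binom Nj\le(eN/j)^j$, the likelihood ratio has $L^2$ norm at most $\sum_{j\ge0}(144e\|f\|_{L^2})^j\le2$. The divergence is at most the logarithm of the squared norm. ∎

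We now prove (i). In (3.7), the density $dP_v/dP$ is a function of $t$, so it is even in $z$. It preserves second moments because $\mathrm E_{P_v}t=\mu$. Its $L^2(P)$ distance from one is at most $C(b+\eta)$, so Lemma 4 applies when $b$ is small. Observing $\bar t^x$ thus adds at most $\log4$ to the divergences in the proof of Theorem 3. That proof and Lemma 3 give the lower bound $c\rho L^{-14}$.

For the other term, keep $Q$ fixed and use the parameters $\Delta^*+\eta v$, $v\in\mathcal V$, with $\eta=c\min\{1,\sqrt{s_x}\}$. The divergence of the entire first sample is at most $Cn_x\eta^2$, and Fano's inequality gives the lower bound $\eta/4$. The larger of the two bounds is at least half their sum.

For (ii), condition (a) means $s_x\to0$ and $\rho\to0$, by Proposition 1(i). Under (a), Lemma 2 lets us apply Theorem 2(ii) to every neighbor, with sparsity $2d$, $\delta=32\sqrt\rho$ and $\pi=\sqrt\delta$. This gives (b). Clearly (b) implies (c), and (c) implies (a) by part (i). ∎

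### 4.2 The critical sample size

When many edges change, $\log r$ fluctuates around $D$ on the scale $\sqrt V$ under $P$. On this scale we can describe KLIEP exactly, at the Gaussian pair itself.

For $\omega>0$, let $\vartheta(\omega)$ be the value of $\vartheta$ for which $N(\vartheta,1)$ conditioned on $(-\infty,\omega]$ has mean zero. The conditional mean increases with $\vartheta$, is negative at zero and tends to $\omega$. So $\vartheta(\omega)$ is unique and positive. In terms of the standard normal density $\phi$ and distribution function $\Phi$, it solves
$$
\vartheta=\frac{\phi(\omega-\vartheta)}{\Phi(\omega-\vartheta)}.
$$

**Theorem 5.** *Consider a sequence of Gaussian pairs as above with $V\to\infty$ and*
$$
\frac{\log n_y-D}{\sqrt V}\to\omega\in[-\infty,\infty].
$$
*Let $\hat\Delta$ be the uncapped estimator, with $\lambda_1\ge C\sqrt{\log k/n_x}$, $\sqrt d\,\lambda_1\to0$ and $\log(\lambda_1^{-1}\log k)=o(\sqrt V)$.*

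(i) *If $\omega=\infty$, then $\hat\Delta$ exists with probability tending to one, and $\|\hat\Delta-\Delta^*\|\to0$ in probability.*

(ii) *If $0<\omega<\infty$, then $\hat\Delta$ exists with probability tending to one but is inconsistent. In probability,*
$$
\Big\|\hat\Delta-\Delta^*-\vartheta(\omega)\frac{\Delta^*}{\sqrt V}\Big\|\to0.
$$

(iii) *If $\omega<0$, then with probability tending to one $\lambda_1<\lambda^\#$, so that no minimizer exists for $\lambda_2=0$, and $\|\hat\Delta\|\ge c\min\{1,|\omega|\}/\lambda_2$ for $\lambda_2>0$.*

For $d\to\infty$ changes of constant size, $D\asymp V\asymp d$. If $\log\log k=o(\sqrt d)$, the tuning conditions hold with $n_x\asymp d^2\log k$ and $\lambda_1=C\sqrt{\log k/n_x}$, the scaling of Liu et al. (2017). The second sample must then be exponentially large in $d$.

*Proof of Theorem 5.* Put $Z=\Delta^{*\top}u/\sqrt V=F_A/\sqrt V$. Since $\|A\|_{\rm op}\le C$, Lyapunov's theorem shows that $Z$ converges in law under $P$ to a standard normal variable $Z_0$. Let
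$$
T=(\lambda_1^{-1}\log k)^4,\qquad\tau=n/T.
$$
Then $T\to\infty$, $\log T=o(\sqrt V)$, and (3.1) holds eventually with $q=\infty$ for any fixed $C_0$. Note that $V\to\infty$ forces $k\to\infty$. With probability tending to one,
$$
\|\bar t^x-\mu\|_\infty\le\lambda_1/4\qquad\text{and}\qquad\max_jr_j\le nT,\tag{4.2}
$$
the latter because $nQ(r>nT)\le1/T$.

(i) Here $\varepsilon=P(r>\tau/e)\to0$ and $\mathrm EH\le\varepsilon$, so Theorem 1 applies.

(ii) The idea is that the data look like data from a truncated pair, for which KLIEP is consistent. Constants may now depend on $\omega$. With $\vartheta=\vartheta(\omega)$, define
$$
Q'=Q(\,\cdot\mid r\le nT),\qquad dP'\propto e^{\vartheta Z}\mathbf 1\{r\le nT\}\,dP.
$$
By (4.2), we may treat the second sample as drawn from $Q'$. The ratio $r'=dP'/dQ'$ is log-linear, with the $d$-sparse parameter $(1+\vartheta/\sqrt V)\Delta^*$.

The event $\{r\le nT\}$ equals $\{Z\le\omega+o(1)\}$. Hence $dP'/dP\le C$ and $r'\le Cr$. For unit vectors $v$, the inequality of Carbery and Wright (2001) gives $\sup_yP(|v^\top u-y|\le\epsilon)\le C\sqrt\epsilon$. Together with the density bound, this shows that $P'$ satisfies Assumption A. Furthermore,
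$$
P'(r'>\tau/e)\le CP\big(|Z-\omega|\le o(1)\big)\to0.
$$
By Theorem 1 for $(P',Q')$, it remains to show that $\beta\to0$. By (4.2), it suffices to prove $\|\mathrm E_{P'}u\|\to0$.

For smooth compactly supported $\psi$ and symmetric $W$, integration by parts gives
$$
\mathrm E_P[\psi(Z)F_W]=\frac2{\sqrt V}\mathrm E_P\big[\psi'(Z)\,z^\top WAz\big]=\frac{2\operatorname{tr}WA}{\sqrt V}\,\mathrm E_P\psi'(Z)+O\Big(\frac{\|W\|_F}{\sqrt V}\Big).
$$
Here $|\operatorname{tr}WA|\le\|W\|_F\sqrt V$, and $\mathrm E_P\psi'(Z)\to\mathrm E\psi'(Z_0)=\mathrm E[Z_0\psi(Z_0)]$. Put $\psi_0(y)=e^{\vartheta y}\mathbf 1\{y\le\omega\}$. By the Cauchy–Schwarz inequality,
$$
\limsup\|\mathrm E_{P'}u\|\le C\big|\mathrm E[Z_0\psi(Z_0)]\big|+C\|\psi(Z_0)-\psi_0(Z_0)\|_{L^2}.
$$
Let $\psi\to\psi_0$ in $L^2$. The right side tends to zero, because $\mathrm E[Z_0\psi_0(Z_0)]=0$ by the definition of $\vartheta$.

(iii) Let $b=\min\{1,|\omega|\}/2$. On the event (4.2), eventually $\max_jZ_j\le-3b/2$. Also $\lambda_1\|\Delta^*\|_1\le C\lambda_1\sqrt{dV}=o(\sqrt V)$. Hence every point $y$ in the convex hull of $\mathcal T^y$ satisfies
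$$
\Delta^{*\top}(\bar t^x-y)\ge b\sqrt V.
$$
It follows that $\lambda^\#\ge b\sqrt V/\|\Delta^*\|_1>\lambda_1$. For $\lambda_2=0$, the objective is then unbounded below by Theorem 2 of Banzato et al. (2025). For $\lambda_2>0$, stationarity gives a point $y$ of the hull with
$$
\|\bar t^x-y-2\lambda_2\hat\Delta\|_\infty\le\lambda_1.\tag{4.3}
$$
Taking the inner product with $\Delta^*$ yields $2\lambda_2\|\Delta^*\|\|\hat\Delta\|\ge(b-o(1))\sqrt V$, which proves the claim. ∎

## 5 Discussion

The conjecture of Banzato et al. (2025) has a precise answer. The choice $\lambda_2=1/n_y$ guarantees existence and costs nothing in our error bounds. Around Gaussian graphical models it gives consistency whenever any function of the same statistics does. The ridge term does not, however, repair a value of $\lambda_1$ that is too small, since (4.3) implies $\|\hat\Delta\|_\infty\ge(\lambda^\#-\lambda_1)/(2\lambda_2)$. When the ratio has infinite variance, the optimal rate can also require a cap on the weights.

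The lower bounds concern methods that see only the average of the first sample and do not know the base measure. They do not apply to methods that are valid only for exactly Gaussian data (Zhao et al., 2014). Nor do they apply to logistic regression on the individual observations of both samples (Qin, 1998).

Some questions remain open. Our upper and lower bounds differ by a power of $\log(e/\rho)$, and the adaptive rule needs upper bounds on $d$ and $B$. Outside the Gaussian case, the lower bound is proved only when the mean is known exactly, and it involves the factor $\sigma$, which can be small for discrete models.
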